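# Bi-Criteria Multiple Knapsack Problem with Grouped Items: One Short Proof for Three Guarantees

Claude

*Autonomous unpublished manuscript*

In the multiple knapsack problem with grouped items, a group pays its reward only when all of its items are packed. Castillo-Zunino and Keskinocak gave three pseudo-polynomial time algorithms that collect at least the optimal reward. These overload each knapsack by at most $c_{\max}$, $c_{\max}/2$ and, for equal capacities, $c_{\max}/3$, where $c_{\max}$ is the largest capacity. We prove the three bounds with one short pigeonhole argument, and their tightness with one family of instances. The proof of the $c_{\max}/3$ bound uses one constraint fewer than the original and avoids its nested case analysis. With a standard rounding step, it also gives polynomial time algorithms with the same guarantees under the same assumptions on the capacities.

## 1 Introduction

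This paper concerns the *Multiple Knapsack Problem with Grouped Items* (GMKP). Items come in groups, and a group earns its reward when each of its items is placed in some knapsack. In patient scheduling, for example, the knapsacks are days and a group is the set of sessions that make up one treatment.

Unless $\mathcal P=\mathcal{NP}$, GMKP has no constant-ratio approximation algorithm [Chen and Zhang, 2016]. One line of work respects the capacities and restricts the size of the groups [Chen and Zhang, 2016, Adany et al., 2016, Kulik et al., 2019]. Castillo-Zunino and Keskinocak [2020], cited below as CZK, introduced the *bi-criteria GMKP* (bi-GMKP), in which knapsacks may be overloaded. Their Theorems 2, 3 and 4 reach the optimal reward in pseudo-polynomial time, with tight overload bounds of $c_{\max}$, $c_{\max}/2$ and $c_{\max}/3$. The last bound requires equal capacities.

We reprove these three theorems in full, for the same algorithms. The simplification lies in Theorem 4, the sharpest of the three, of which the original proof is the only one we know. That proof divides the items into three weight ranges and uses a different constraint for each. It then splits the middle range into three subcases, by the number of items in the knapsack that the algorithm picks, and one subcase splits again.

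Our proof uses two ranges and two constraints, and never examines the knapsack that the algorithm picks. Its counting step already occurs inside the second subcase of CZK. We observe that this step, applied first, handles every item heavier than $c_{\max}/3$, so that the surrounding case analysis and one of the constraints are unnecessary. For the bounds $c_{\max}$ and $c_{\max}/2$, the argument specializes to that of CZK, which was already short. The only gain there is that no separate proofs are needed.

Several ingredients are classical. The assignment rule is the *Longest Processing Time* (LPT) rule of Graham [1969], whose analysis also separates jobs at one third of the target load. Lee [1991] and Lee et al. [2000] studied LPT with unequal machine starting times, which correspond to unequal capacities. These results compare LPT with an optimal schedule, so they do not give the bounds directly: the selected items need not fit in the knapsacks. The counting constraints are those of CZK, and belong to the family of superadditive bounds used in bin packing [Clautiaux et al., 2010]. Our proofs rely on no outside result.

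We obtain two further consequences. Graham's worst-case instance replaces the long computation with which CZK show that additional constraints cannot improve the $c_{\max}/3$ bound. Also, the guarantees survive the weight rounding that is standard for knapsack problems with resource augmentation (see Brinkop et al. [2025] for references), and so can be reached in polynomial time. The polynomial time algorithm of CZK has overload bound $2c_{\max}$. We do not revisit that algorithm, their exactly solvable special cases, or their heuristics.

Sections 2 and 3 define the problems and the assignment rule. Section 4 proves the main theorem, Section 5 gives the polynomial time version, and Section 6 concludes. Appendix A collects the tight examples.

## 2 GMKP Definition

An instance has knapsacks $M=\{1,\dots,m\}$, $m\ge2$, with capacities $c_i>0$. We write $c_{\max}=\max_i c_i$ and $C=\sum_i c_i$. The items $N=\{1,\dots,n\}$ have weights $0<w_j\le c_{\max}$ and are partitioned into nonempty groups $G_l$, $l\in K=\{1,\dots,k\}$. Group $l$ has reward $p_l>0$ and weight $W_l=\sum_{j\in G_l}w_j$.

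A *solution* selects some groups and places each of their items in one knapsack. Its reward is the sum of the rewards of the selected groups. The *load* $L_i$ of knapsack $i$ is the weight placed in it, and $L_i-c_i$ is its *excess*. A solution is *feasible* if no excess is positive, and $v^*$ denotes the largest reward of a feasible solution.

## 3 bi-GMKP Definition and Approximation Algorithms

In bi-GMKP a solution is judged by both its reward and its largest excess.

**Definition 1.** An algorithm is an *$(\alpha,\beta)$-approximation algorithm* if its solution always has reward at least $\alpha v^*$ and every excess at most $\beta c_{\max}$. The guarantee is *tight* if, for this algorithm, $\alpha$ cannot be raised and $\beta$ cannot be lowered.

As in CZK, the algorithms have two stages.

**Group selection:** The groups are chosen by solving a *multi-dimensional knapsack* (mKP) relaxation of GMKP to optimality.

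**Item assignment:** The selected items are taken in order of non-increasing weight, and each goes to a knapsack whose current excess is smallest. Ties are broken arbitrarily.

To bound all final excesses by some $d>0$, it is enough to show that, just before each item $j$ is assigned,

$$L_i+w_j\le c_i+d\quad\text{for some } i\in M. \tag{1}$$

Indeed, the knapsack that receives $j$ has excess at most $L_i-c_i$ before the assignment, and hence at most $d$ after it.

Table 1 lists the resulting guarantees. The set $D$ indexes the constraints of the relaxation.

**Table 1: Guarantees for bi-GMKP, all with $\alpha=1$ (running times for integer data)**

| Algorithm | $D$ | Capacities | $\beta$ | Time | In CZK |
|---|---|---|---|---|---|
| 1 | $\{c_{\max}\}$ | arbitrary | $1$ | $\mathcal O(nC)$ | Theorem 2 |
| 1 | $\{c_{\max}/2\}$ | arbitrary | $1/2$ | $\mathcal O(nmC)$ | Theorem 3 |
| 1 | $\{c_{\max}/2,\,c_{\max}/3\}$ | equal | $1/3$ | $\mathcal O(nm^2C)$ | Theorem 4 |
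| 1 | $\{c_{\max}/3\}$ | equal | $1/3$ | $\mathcal O(nmC)$ | – |
| 2 | $\{c_{\max}/2\}$ | arbitrary | $1/2$ | polynomial | – |
| 2 | $\{c_{\max}/3\}$ | equal | $1/3$ | polynomial | – |

## 4 mKP Based Pseudo-Polynomial Time Approximation Algorithm for bi-GMKP

For $d,y>0$, let $f_d(y)=\lceil y/d\rceil-1$, the largest integer $s$ with $sd<y$. Put $F_d=\sum_{i\in M}f_d(c_i)$. When $d$ is fixed, we say that item $j$ has $f_d(w_j)$ *units*. Thus an item has no unit exactly when $w_j\le d$, and one unit exactly when $d<w_j\le2d$.

**Definition 2 (CZK).** For a finite set $D\subset\mathbb R_{>0}$, the problem **mKP$_D$-GMKP** is to maximize $\sum_{l\in K}p_lz_l$ over $z\in\{0,1\}^K$ subject to

$$\sum_{l\in K}W_lz_l\le C, \tag{2}$$

$$\sum_{l\in K}\sum_{j\in G_l}f_d(w_j)\,z_l\le F_d\qquad\text{for all } d\in D. \tag{3}$$

For $d=c_{\max}$, constraint (3) reads $0\le0$. The first three rows of Table 1 therefore use the relaxations that CZK call KP-GMKP, 2mKP-GMKP and 3mKP-GMKP.

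**Lemma 1.** *The groups of a feasible GMKP solution satisfy (2), and satisfy (3) for every $d>0$.*

*Proof of Lemma 1*: Summing $L_i\le c_i$ over $i$ gives (2). If knapsack $i$ holds $u\ge1$ units, then $ud<L_i\le c_i$. So no knapsack $i$ holds more than $f_d(c_i)$ units, and summing over $i$ gives (3). $\square$

> **Algorithm 1: mKP based algorithm (CZK)**
>
> **Input:** a bi-GMKP instance and a set $D$.
> **Output:** a selection of groups and an assignment of their items.
>
> 1. Find an optimal solution $z$ of mKP$_D$-GMKP, and select the groups with $z_l=1$.
> 2. Assign their items by the rule of Section 3.

**Theorem 1.** *Let $D\subseteq\{c_{\max},c_{\max}/2,c_{\max}/3\}$ have smallest element $d=c_{\max}/q$. If $q=3$, assume that all capacities are equal. Then:*

*(i) Algorithm 1 is a $(1,1/q)$-approximation algorithm.*

*(ii) For integer weights and capacities, it takes time $\mathcal O\big(nC\prod_{e\in D}(F_e+1)\big)$, which is pseudo-polynomial.*

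*(iii) The guarantee is tight, already for equal capacities.*

*Proof of Theorem 1*: (i) The reward is at least $v^*$ by Lemma 1. It remains to verify (1) for each selected item $j$.

Suppose $w_j\le d$. By (2), the earlier items weigh less than $C$. So some knapsack has $L_i<c_i$, and it satisfies (1).

Suppose $w_j>d$, which requires $q\ge2$. Then $j$ and all earlier items have at least one unit each. By (3), the earlier items have fewer than $F_d$ units in total. So some knapsack $i$ holds fewer than $f_d(c_i)\le q-1$ units, and this knapsack satisfies (1):

- If $q=2$, it is empty and $c_i>d$. Hence $L_i+w_j\le2d<c_i+d$.
- If $q=3$, it holds at most one unit. Either it is empty and $j$ fits, or it holds a single item, whose weight lies between $w_j$ and $2d$. In the latter case $L_i+w_j\le4d=c_i+d$.

(ii) We use the usual dynamic program. Let $a_l$ be the vector of coefficients of $z_l$ in (2) and (3). Let $b$ range over the integer vectors between $0$ and the vector of right-hand sides. The best reward $V_l(b)$ obtainable from groups $1,\dots,l$ within budget $b$ satisfies $V_0(b)=0$ and

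$$V_l(b)=\max\{V_{l-1}(b),\ p_l+V_{l-1}(b-a_l)\},$$

where the second term is omitted unless $a_l\le b$. The table has $\mathcal O\big(kC\prod_{e\in D}(F_e+1)\big)$ entries, with $k\le n$ and $F_e\le2m$. Backtracking recovers $z$. Sorting the items by counting takes time $\mathcal O(n+C)$, and scanning the $m\le C$ knapsacks for every item takes $\mathcal O(nC)$.

(iii) Appendix A gives one family of instances for all three values of $q$. $\square$

Since $F_{c_{\max}}=0$ and $F_e\ge1$ for $e<c_{\max}$, the times in (ii) are within those stated by CZK. Part (i) uses constraint (3) only for the single value $d$. With equal capacities, the constraint for $c_{\max}/2$ can therefore be removed from 3mKP-GMKP, which saves a factor $m$ in the time bound. Adding constraints leaves the guarantee unchanged as well.

**Corollary 1.** *Let $q=2$ with arbitrary capacities, or $q=3$ with equal capacities, and let $D=\{c_{\max}/q\}$. Add to the relaxation any constraints that all feasible GMKP solutions satisfy. Then Algorithm 1 is still a $(1,1/q)$-approximation algorithm, and the guarantee is still tight on the respective class of instances.*

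*Proof of Corollary 1*: The selection has reward at least $v^*$ and satisfies (2) and (3), so the proof of Theorem 1(i) applies. The tight examples are in Appendix A. $\square$

Corollary 1 contains the approximation and tightness statements of Theorems 6 and 7 of CZK. It also shows that 3mKP-GMKP gives $\beta=1/2$ for arbitrary capacities.

## 5 Rounded mKP Based Polynomial Time Approximation Algorithm for bi-GMKP

Only constraint (2) makes the dynamic program pseudo-polynomial, and the proof above tolerates an error of $d$ in it.

**Definition 3.** For $d>0$, the problem **rounded mKP$_d$-GMKP** is mKP$_{\{d\}}$-GMKP with (2) replaced by

$$\sum_{l\in K}\left\lfloor\frac{kW_l}{d}\right\rfloor z_l\le\left\lfloor\frac{kC}{d}\right\rfloor. \tag{4}$$

**Lemma 2.** *For $z\in\{0,1\}^K$, constraint (2) implies (4), and (4) implies $\sum_lW_lz_l\le C+d$.*

*Proof of Lemma 2*: Under (2), the left-hand side of (4) is an integer no larger than $kC/d$, so (4) holds. Rounding lowers each of the $k$ coefficients by less than $1$. Hence (4) gives $(k/d)\sum_lW_lz_l\le kC/d+k$. $\square$

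> **Algorithm 2: Rounded mKP based algorithm**
>
> **Input:** a bi-GMKP instance and $q\in\{1,2,3\}$.
> **Output:** a selection of groups and an assignment of their items.
>
> Follow Algorithm 1, solving rounded mKP$_d$-GMKP with $d=c_{\max}/q$ in step 1.

**Theorem 2.** *Let $q\in\{1,2,3\}$. If $q=3$, assume that all capacities are equal. Then:*

*(i) Algorithm 2 is a $(1,1/q)$-approximation algorithm.*

*(ii) For rational data, it takes polynomial time.*

*(iii) The guarantee is tight, already for equal capacities.*

*Proof of Theorem 2*: (i) The reward is at least $v^*$ by Lemmas 1 and 2. For $w_j>d$, the proof of (1) in Theorem 1 did not use (2), so it still applies. Let $w_j\le d$, and suppose that (1) fails. Then $L_i>c_i+d-w_j$ for all $i$, and

$$w_j+\sum_{i\in M}L_i>w_j+C+m(d-w_j)\ge C+d.$$

This contradicts Lemma 2.

(ii) Since $C\le qmd$, the right-hand side of (4) is at most $3km$. Also $F_d\le2m$, so the dynamic program has $\mathcal O(k^2m^2)$ entries. With comparison sorting, the algorithm performs $\mathcal O(k^2m^2+n\log n+nm)$ arithmetic operations on numbers of polynomial length.

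(iii) The instances for Theorem 1 work here too; see Appendix A. $\square$

## 6 Concluding Remarks

The three pseudo-polynomial guarantees of CZK follow from two uses of the pigeonhole principle. Total weight finds a knapsack for each light item, and the count of units finds one for each heavy item. Two constraints therefore suffice even for $\beta=1/3$ with equal capacities, and the weight constraint need only hold approximately.

By Corollary 1, further valid constraints cannot push $\beta$ below $1/2$ in general, or below $1/3$ for equal capacities, as long as items are assigned by the LPT rule.

## References

R. Adany, M. Feldman, E. Haramaty, R. Khandekar, B. Schieber, R. Schwartz, H. Shachnai, and T. Tamir. All-or-nothing generalized assignment with application to scheduling advertising campaigns. *ACM Transactions on Algorithms*, 12(3), 2016.

H. Brinkop, H. Chen, L. Chen, K. Jansen, and G. Zhang. Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302, 2025.

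F. Castillo-Zunino and P. Keskinocak. Bi-criteria multiple knapsack problem with grouped items. arXiv:2006.00322, 2020. Theorem numbers refer to this version.

L. Chen and G. Zhang. Packing groups of items into multiple knapsacks. In *STACS 2016*, LIPIcs 47, pages 28:1–28:13, 2016.

F. Clautiaux, C. Alves, and J. Valério de Carvalho. A survey of dual-feasible and superadditive functions. *Annals of Operations Research*, 179:317–342, 2010.

R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics*, 17(2):416–429, 1969.

A. Kulik, K. Sarpatwar, B. Schieber, and H. Shachnai. Generalized assignment via submodular optimization with reserved capacity. arXiv:1907.01745, 2019.

C.-Y. Lee. Parallel machines scheduling with nonsimultaneous machine available time. *Discrete Applied Mathematics*, 30(1):53–61, 1991.

C.-Y. Lee, Y. He, and G. Tang. A note on "parallel machine scheduling with non-simultaneous machine available time". *Discrete Applied Mathematics*, 100(1–2):133–135, 2000.

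## Appendix A: Tight Examples

Every instance below has a single group. Its reward is positive, so it is selected whenever the relaxation allows it. If the group is feasible, for example two items of weight $c_{\max}$ in equal knapsacks, the reward obtained is exactly $v^*>0$. Hence $\alpha=1$ cannot be raised for any of the algorithms, and only $\beta$ remains.

**Examples for Theorems 1 and 2.** Take $m$ knapsacks of capacity $qm+1$, and $qm+1$ items of weight $m$. For $q=1,2$ these are the examples of CZK, rescaled.

The total weight is $C$, so (2) and (4) hold. Every item is lighter than $c_{\max}/q$, so the left-hand side of each constraint (3) is $0$. The group is therefore selected, and some knapsack receives at least $q+1$ items. Its excess is at least $(q+1)m-(qm+1)=m-1$. Finally, $(m-1)/(qm+1)\to1/q$ as $m\to\infty$.

**Examples for Corollary 1.** In both instances the group is feasible, so no valid constraint excludes it.

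For $q=2$ we use the example that CZK give for their Theorem 6, rescaled. The capacities are $2m,2m-1,\dots,m+1$, and the weights are $2m-1,2m-2,\dots,m+1,m,m$. The two items of weight $m$ fill the largest knapsack, and each other item fills one of the remaining knapsacks.

For $t=1,\dots,m$, the algorithm instead places weight $2m-t$ in the knapsack of capacity $2m+1-t$. Every knapsack then has free capacity $1$, and the last item causes excess $m-1$. The ratio $(m-1)/(2m)$ tends to $1/2$.

For $q=3$ we use the example of Graham [1969]. There are $m$ knapsacks of capacity $3m$. The weights are $w_t=2m-\lceil t/2\rceil$ for $1\le t\le2m$, and $w_{2m+1}=m$. The last three items fill one knapsack, and the pairs $\{t,\,2m-1-t\}$ for $1\le t\le m-1$ fill the others.

The algorithm places items $1,\dots,m$ in separate knapsacks, each of which keeps free capacity at least $m+1$. Then, for $t=m,\dots,1$, item $2m+1-t$ joins the lightest item that is still alone. Up to exchanging equal weights, this is item $t$, and the pair leaves free capacity $3m-w_t-w_{2m+1-t}=1$. The last item therefore causes excess $m-1$. The ratio $(m-1)/(3m)$ tends to $1/3$.
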